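\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\FTW}{F_{\mathrm{TW}}}
\newcommand{\Tc}{T_{\mathrm{c}}}
\newcommand{\bP}{\boldsymbol{P}}

\begin{document}

\title{\bfseries On the Duration of Heat Channel Signals, and a Tracy--Widom Law for the Capacity Loss at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The heat channel is a Gaussian time-frequency filter followed by additive white Gaussian noise. Its optimal input signals last forever. We ask how much capacity is lost when the input must vanish outside a centered interval of length $T$. There is a critical duration $\Tc$. For a fixed filter and growing input energy, the loss in nats converges, in a shrinking window around $\Tc$, to minus the logarithm of the Tracy--Widom distribution function. This law persists when the time-frequency product $\alpha\beta$ of the filter grows more slowly than $\sqrt{\ln\snr}$, where $\snr$ is the water level divided by the noise level. When $\alpha\beta$ grows faster and $\snr$ stays away from $1$, the onset of the loss follows waterfilling in the time-frequency plane. In between, the limit is a contour integral of the logarithm of the crossover distribution of the stochastic heat equation. Finally, for a fixed filter and durations below $\Tc$ that are not too small, the leading high-SNR term of the capacity is given in closed parametric form. It has a third-order transition at $\Tc$.
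\end{abstract}

\section{Introduction}
Heat spreads at once over the whole of an infinite wire, and a Gaussian pulse never quite ends. A transmitter, however, is switched on and off. In the classical theory of waveform channels \cite[Ch.~8]{Gallager} the input is confined to an interval whose length then tends to infinity at fixed power, so that the two ends do not matter. For a single pulse this device is not available.

Motivated by dispersion in optical fibers, Hammerich \cite{Ham} studied pulse transmission through the linear time-varying filter
\begin{equation}
 (\bP_\delta f)(t)=\frac{\beta\,e^{-t^2/(2\alpha^2)}}{\sqrt{2\pi\cosh\delta}}
 \int_{-\infty}^\infty\exp\left[-\frac{\beta^2}{2}\Big(\frac{t}{\cosh\delta}-t'\Big)^2\right]f(t')\dd t',
 \label{filter}
\end{equation}
where $\alpha,\beta>0$ and $\coth\delta=\alpha\beta>1$. With additive white Gaussian noise (AWGN) at the output, this is the \emph{heat channel}. He found its capacity per transmission as $\alpha\beta\to\infty$ and described it by waterfilling in the time-frequency plane; see \cite{Ham2016} for more general filters. The optimal inputs are random sums of Hermite functions. To obtain a rate in bits per second, he assigns them the duration $2\pi\alpha$, and he cautions in \cite{Ham2012} that the input energy must not be too high for this.

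In this paper we ask how long a transmission over the heat channel really has to last, and what it costs to make it shorter. Let $\snr$ be the ratio of water level to noise level. The relevant duration turns out to be
\begin{equation}
 \Tc=2\alpha\sqrt{\frac{\tanh\delta}{\delta}\,\ln\snr}. \label{Tc}
\end{equation}
Th.~\ref{th_loss} gives the capacity loss near $\Tc$ up to a vanishing number of nats, when the number of active subchannels tends to infinity and $\snr$ stays away from $1$. There are three laws, according to the size of $\alpha\beta/\sqrt{\ln\snr}$. Th.~\ref{th_cap} gives, for a fixed filter at high SNR, the capacity for $2\sqrt{\alpha/\beta}\le T<\Tc$.

The closest earlier work is in random matrix theory. The kernel of (\ref{filter}) underlies the model of Moshe, Neuberger and Shapiro (MNS) \cite{MNS}. The limit laws of its largest point were found by Johansson \cite{Joh}; see also Dean et al.\ \cite{DLMS} and Liechty and Wang \cite{LW}. Our Lem.~\ref{lem_edge} is a two-sided version of their limit theorems. What we add in Th.~\ref{th_loss} is the passage to capacity, where the input is optimized anew for each $T$. Th.~\ref{th_cap} requires exponentially small eigenvalues of the filter on a \emph{growing} interval. These are beyond Szeg\H{o} theorems such as those of \cite{Ham}, \cite{Ham2016}, which count eigenvalues above a fixed level, and beyond results for a fixed interval such as \cite{Widom}, \cite{KS}. As a by-product we obtain, for symmetric intervals, the MNS counterpart of a large deviation formula of Dean and Majumdar \cite{DM}.

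\section{The Time-Limited Heat Channel}
\begin{definition}
The \emph{time-limited heat channel} has the output $\bP_\delta f$ plus AWGN of two-sided power spectral density $\theta^2$, where the real input $f$ vanishes outside $[-T/2,T/2]$ and has average energy at most $S$. Its capacity $C(S,T)$ is the supremum of the mutual information, in nats per transmission. The \emph{capacity loss} is $\Delta C=C(S,\infty)-C(S,T)$.
\end{definition}

\subsection{Diagonalization and Waterfilling}
In the computations we measure time in units of $\gamma=\sqrt{\alpha/\beta}$. The input interval is then $I=[-\tau,\tau]$, where $\tau=T/(2\gamma)$. Let $\Pi$ be multiplication by the indicator function of $I$, and let $J=1-\Pi$. We recall from \cite{Ham} that $\bP_\delta$ is a positive operator whose square has the kernel
\begin{align}
 A_\delta(x,y)&=\sum_{k=0}^\infty e^{-(2k+1)\delta}\psi_k(x)\psi_k(y)\nonumber\\
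 &=\frac{1}{\sqrt{2\pi\sinh2\delta}}\exp\left[-\frac{(x-y)^2\coth\delta+(x+y)^2\tanh\delta}{4}\right],
 \label{Mehler}
\end{align}
$\psi_k$ being the Hermite functions. We also write $A_\delta$ for the operator, and put $E_k^0=(2k+1)\delta$.

Let $e^{-E_0}\ge e^{-E_1}\ge\ldots$ be the eigenvalues of $\Pi A_\delta\Pi$ on $L^2(I)$. By the min-max principle, $E_k\ge E_k^0$, and $E_k$ is nonincreasing in $\tau$. The singular value decomposition of $\bP_\delta\Pi$ produces parallel Gaussian channels, and waterfilling \cite[Th.~7.5.1]{Gallager} gives
\begin{equation}
 C(S,T)=\frac12\sum_k(\ell_T-E_k)^+,\qquad \frac{S}{\theta^2}=\sum_k\big(e^{\ell_T}-e^{E_k}\big)^+.
 \label{wf}
\end{equation}
For $T=\infty$ the same holds with $E_k^0$. In that case we write $\ell=\ell_\infty=\ln\snr$, and $K$ for the number of active subchannels. Thus $\ell$ and $K$ do not depend on $T$.

\subsection{The Critical Duration}
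Define
\begin{equation}
 n=\frac{\ell}{2\delta},\qquad \kappa=2\delta n^{1/3}=(4\delta^2\ell)^{1/3}. \label{param}
\end{equation}
Then $|K-n|\le\frac12$ and $C(S,\infty)=\ell^2/(8\delta)-\delta(K-n)^2/2$. The duration (\ref{Tc}) equals $2\gamma\sqrt{2n}$, which is essentially the distance between the turning points of the last active Hermite function. We measure the deviation from it by the number $s$ defined by
\begin{equation}
 T^2=\Tc^2\,(1+s\,n^{-2/3}),\quad\mbox{or equivalently}\quad \delta\tau^2=\ell+\kappa s. \label{def_s}
\end{equation}

\subsection{Counting the Lost Subchannels}
Let $\xi(y)=\#\{k:E_k^0\le y<E_k\}$ be the number of subchannels lost at level $y$. Put $q(y)=y-1+e^{-y}$ for $y\ge0$ and $q(y)=0$ otherwise, and define
\begin{equation}
 D(x)=\frac12\sum_k\big[q(x-E_k^0)-q(x-E_k)\big]=\frac12\int_{-\infty}^x(1-e^{y-x})\,\xi(y)\dd y. \label{def_D}
\end{equation}
The first lemma controls the rise of the water level caused by the time limit.

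\begin{lemma}\label{lem_level}
If $h>0$ and $K(1-e^{-h})^2\ge2D(\ell+2h)$, then $D(\ell)\le\Delta C\le D(\ell+h)$.
\end{lemma}
\begin{proof}[Proof:]
The function $\mathcal{L}_T(x)=\frac12\sum_kq(x-E_k)+Se^{-x}/(2\theta^2)$ has the derivative
\[
 \mathcal{L}_T'(x)=\frac{e^{-x}}{2}\Big[\sum_k(e^x-e^{E_k})^+-\frac{S}{\theta^2}\Big].
\]
By (\ref{wf}), its minimum is attained at $\ell_T$ and equals $C(S,T)$. Since $\mathcal{L}_\infty-\mathcal{L}_T=D$, it follows that $D(\ell)\le\Delta C\le D(\ell_T)$.

By (\ref{def_D}), $D$ is nondecreasing and $D(x+h)\ge(1-e^{-h})D'(x)$. Hence
\[
 \mathcal{L}_T'(\ell+h)=\mathcal{L}_\infty'(\ell+h)-D'(\ell+h)\ge\frac K2(1-e^{-h})-\frac{D(\ell+2h)}{1-e^{-h}}\ge0,
\]
so that $\ell_T\le\ell+h$.
\end{proof}

The second lemma expresses $D$ by a Fredholm determinant. For complex $h$ with $|\im h|<\pi$, let
\[
 \mathcal{K}_h(x,y)=\sum_k\frac{\psi_k(x)\psi_k(y)}{1+e^{E_k^0-\ell-h}},\qquad
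 G(h)=\int_{-\infty}^\infty\frac{\xi(y)\dd y}{1+e^{y-\ell-h}}.
\]
For real $h$, $\mathcal{K}_h$ is the correlation kernel of the grand canonical MNS model, and $\det(1-J\mathcal{K}_hJ)$ is the probability that all of its points lie in $I$ \cite{Joh}.

\begin{lemma}\label{lem_det}
The function $G$ is holomorphic, $|G(h)|\le G(\re h)/\cos(\frac12\im h)$, and
\begin{equation}
 e^{-G(h)}=\det(1-J\mathcal{K}_hJ),\qquad
 D(\ell)=\frac1{4\pi}\int_{-\pi}^{\pi}(1+e^{i\varphi})\,G(i\varphi)\dd\varphi. \label{contour}
\end{equation}
\end{lemma}
\begin{proof}[Proof:]
The function $\xi$ vanishes for $y<\delta$ and grows at most linearly. Also $|1+xe^{i\varphi}|\ge(1+x)\cos(\varphi/2)$ for $x\ge0$. This gives the first two claims.

Let $X=e^{\ell+h}A_\delta$, so that $\mathcal{K}_h=(1+X)^{-1}X$. Integrating over each interval $[E_k^0,E_k)$ gives (cf.\ \cite[Lem.~1]{LW})
\[
 e^{-G(h)}=\prod_k\frac{1+e^{\ell+h-E_k}}{1+e^{\ell+h-E_k^0}}=\frac{\det(1+X-XJ)}{\det(1+X)}=\det(1-J\mathcal{K}_hJ).
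\]
Finally, for $x>0$, $x\ne1$, the residue theorem yields
\begin{equation}
 \frac1{2\pi}\int_{-\pi}^\pi\frac{1+e^{i\varphi}}{1+xe^{-i\varphi}}\dd\varphi=(1-x)^+. \label{residue}
\end{equation}
Put $x=e^{y-\ell}$ and integrate against $\frac12\xi(y)\dd y$. Fubini's theorem applies, because the integrand in (\ref{residue}) has modulus at most $2/(1+x)$.
\end{proof}

\section{Capacity Loss near the Critical Duration}
\subsection{Three Limit Laws}
For $0<\kappa<\infty$ let $F_\kappa(s)=\det(1-\mathcal{A}_{\kappa,s})$, where $\mathcal{A}_{\kappa,s}$ acts on $L^2(0,\infty)$ with the kernel
\[
 \mathcal{A}_{\kappa,s}(x,y)=\int_{-\infty}^\infty\frac{\Ai(x+s-r)\Ai(y+s-r)}{1+e^{\kappa r}}\dd r.
\]
This is the crossover distribution of \cite{Joh}. For $\kappa=\infty$ the factor $1/(1+e^{\kappa r})$ is replaced by the indicator function of $r<0$, and $F_\infty=\FTW$ is the Tracy--Widom distribution of the Gaussian unitary ensemble (GUE) \cite{TW}. All these functions are positive on $\mathbb{R}$.

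\begin{theorem}\label{th_loss}
Let the parameters $\alpha,\beta,\theta,S,T$ vary along a sequence such that $n\to\infty$ and $\ell$ stays bounded away from $0$.
\begin{enumerate}
\item[(a)] If $\kappa\to\infty$ and $s\to s_0\in\mathbb{R}$, then
\[
 \Delta C\to-\ln\FTW(s_0).
\]
\item[(b)] If $\kappa\to\kappa_0\in(0,\infty)$ and $s\to s_0\in\mathbb{R}$, then $\ln F_{\kappa_0}$ extends holomorphically to the strip $|\im s|<\pi/\kappa_0$, and
\[
 \Delta C\to-\frac1{2\pi}\int_{-\pi}^\pi(1+e^{i\varphi})\ln F_{\kappa_0}\Big(s_0-\frac{i\varphi}{\kappa_0}\Big)\dd\varphi.
\]
\item[(c)] If $\kappa\to0$ and $\kappa^{4/7}s\to s_0\in(-\infty,0)$, then
\[
 \Delta C\to\frac{8}{105\pi}\,|s_0|^{7/2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof:]
It suffices to prove the three limits for $D(\ell)$ in place of $\Delta C$. Indeed, put $h=n^{-1/3}$. Since $\kappa=\ell n^{-2/3}$, we have $h/\kappa^{3/7}=\ell^{-3/7}n^{-1/21}\to0$. Therefore, by (\ref{def_s}), each set of hypotheses remains valid, with the same $\kappa_0$ and $s_0$, when $\ell$ is replaced by $\ell+h$ or $\ell+2h$ at unchanged $\delta$ and $\tau$. So $D(\ell)$, $D(\ell+h)$ and $D(\ell+2h)$ have the same finite limit. Because $Kh^2\to\infty$, Lem.~\ref{lem_level} applies.

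Consider (a) and (b), with $\kappa_0=\infty$ in case (a). By Lem.~\ref{lem_det} and Lem.~\ref{lem_edge} in Appendix~A,
\[
 G(h)\to-2\ln F_{\kappa_0}(s_0-h/\kappa_0)\quad\mbox{for every fixed real }h.
\]
Since $G$ is nondecreasing on $\mathbb{R}$, the bound in Lem.~\ref{lem_det} shows that the functions $G$ are locally uniformly bounded in $|\im h|<\pi$. By Vitali's theorem they converge in that strip to a holomorphic extension of the limit. In case (a) this extension is constant. As $|(1+e^{i\varphi})G(i\varphi)|\le2G(0)$, we may pass to the limit in (\ref{contour}). This proves (a) and (b).

Case (c) is Lem.~\ref{lem_classical} in Appendix~A.
\end{proof}

\subsection{Discussion and Example}
Case (a) contains the high-SNR limit of any fixed heat channel. Since $\Delta C$ is monotone in $T$, the shortest duration that loses at most $\epsilon>0$ nats is then
\[
 \Tc\Big(1+\frac{s_\epsilon+o(1)}{2n^{2/3}}\Big),\qquad \FTW(s_\epsilon)=e^{-\epsilon}.
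\]
Exactly one bit is lost in the limit when $s_0$ is the median of $\FTW$. At $T=\Tc$ the limit is $-\log_2\FTW(0)\approx0.045$ bit, although the capacity itself tends to infinity.

Case (c) contains the regime of \cite{Ham}, where $\snr>1$ is fixed and $\alpha\beta\to\infty$. Waterfilling in the time-frequency plane replaces the levels $E_k^0$ by the function $\delta(t^2+\omega^2)$, and so replaces $D(\ell)$ by
\[
 \frac1{4\pi}\iint_{|t|>\tau}q\big(\ell-\delta(t^2+\omega^2)\big)\dd t\dd\omega .
\]
This integral vanishes for $s\ge0$. For negative $s=o(n^{2/3})$ it is asymptotic to
\begin{equation}
 \frac{2}{3\pi}\int_0^{\kappa|s|}\big(1-e^{v-\kappa|s|}\big)\Big(\frac v\kappa\Big)^{3/2}\dd v. \label{caps}
\end{equation}
In case (c) this has the correct limit. In case (a) with $s_0<0$ it tends to infinity, while the true loss stays bounded.

In case (b), $\alpha\beta$ is comparable to $\sqrt{\ln\snr}$. Let $\mathcal{Z}(t,x)$ solve the stochastic heat equation $\partial_t\mathcal{Z}=\frac12\partial_x^2\mathcal{Z}+\dot{\mathcal{W}}\mathcal{Z}$, with space-time white noise $\dot{\mathcal{W}}$ and a unit point mass at $0$ as initial value. It is known (see \cite{ACQ}, \cite{DLMS}) that $F_\kappa(s)=\mathbb{E}\exp[-e^{t/24-\kappa s}\mathcal{Z}(t,0)]$ for $t=2\kappa^3$. So the capacity loss is governed by this equation at time $8\delta^2\ln\snr$.

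The optical example of \cite{Ham} has $\alpha=50$~ps, $\beta=200$~GHz and $K=30$, with $\ell\approx6.0$. This gives $\kappa\approx0.62$ and $\Tc\approx244$~ps, to be compared with $2\pi\alpha\approx314$~ps. For this filter, $2\pi\alpha$ falls below the critical duration once $\snr$ exceeds about $43$~dB.

\begin{remark}
Restricting the output to $I$ instead of the input gives the same capacity, since $\Pi\bP_\delta$ and $\bP_\delta\Pi$ have the same singular values. Restricting both doubles the limit in (a). Indeed, for $\Pi\bP_\delta\Pi=\Pi A_{\delta/2}\Pi$ the levels are $2E_k(\delta/2)$. Eq.~(\ref{residue}) with numerator $1-e^{2i\varphi}$ has the value $(1-x^2)^+$. Hence $D(\ell)=\frac1{2\pi}\int_{-\pi}^\pi(1-e^{2i\varphi})G(i\varphi)\dd\varphi$, with $G$ formed from $\delta/2$ and $\ell/2$. This substitution leaves $n$ and $s$ unchanged, and the above proof gives $-2\ln\FTW(s_0)$.
\end{remark}

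\section{Channel Capacity below the Critical Duration}
\subsection{Channel Capacity in Closed Form}
In this section and in Appendix~B the filter is fixed, and constants may depend on $\delta$. For $b>\delta$ and $j=1,3,5,\ldots$ put
\[
 Z_j(b)=\coth(jb-\delta)-\coth(jb+\delta)=\frac{\sinh2\delta}{\sinh^2jb-\sinh^2\delta},
\]
and define
\[
 Z=\sum_{j\ \mathrm{odd}}Z_j,\qquad \tilde Z=\sum_{j\ \mathrm{odd}}j^2Z_j,\qquad M=\frac1Z,\qquad R=bM'-M.
\]
By Jacobi's product formula, $Z=-\partial_\delta\ln\vartheta_4(i\delta,e^{-2b})$. The series for $Z(b)-\coth(b-\delta)$ is analytic at $b=\delta$, where it telescopes to $-1$. So $M$ is analytic there, and
\begin{equation}
 M(b)=(b-\delta)+(b-\delta)^2+O\big((b-\delta)^3\big). \label{M_exp}
\end{equation}
For large $b$, $M$ is of order $e^{2b}$. By Lem.~\ref{lem_u} in Appendix~B,
\begin{equation}
 M''>0,\qquad (M^3\tilde Z)'=MM''. \label{string}
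\end{equation}
Consequently $M'$ increases from $1$ to $\infty$, and $R$ increases from $\delta$ to $\infty$.

\begin{theorem}\label{th_cap}
Let $\alpha,\beta$ be fixed and $\ell\to\infty$. Uniformly for $2\gamma\le T<\Tc$, it holds that
\begin{equation}
 C(S,T)=\frac{\ell^2}{8}\left[\frac{M'(b)}{R(b)}+\frac{M(b)^3\tilde Z(b)}{R(b)^2}\right]+O(\ell\ln\ell), \label{closed}
\end{equation}
where $b>\delta$ is the unique solution of $R(b)=\delta\,\Tc^2/T^2$. Uniformly for $T\ge\Tc$, it holds that $C(S,T)=\ell^2/(8\delta)+O(1)$.
\end{theorem}
\begin{proof}[Proof:]
The second claim follows from Th.~\ref{th_loss}(a) with $s=0$ and monotonicity in $T$. For the first, define
\begin{equation}
 L(\nu)=\max_{b\ge\delta}\big[2\nu b-\tau^2M(b)\big],\qquad\nu\ge0. \label{Legendre}
\end{equation}
Then $L(\nu)=2\delta\nu$ for $\nu\le\tau^2/2$. Beyond that point, $L$ is given parametrically by
\begin{equation}
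 \nu=\tfrac12\tau^2M'(b),\qquad L=\tau^2R(b). \label{nuL}
\end{equation}

By (\ref{wf}), $e^\ell\le e^{\ell_T}\le Ke^\ell+e^{E_0}$, and $E_0$ is bounded for $\tau\ge1$. Hence $\ell_T=\ell+O(\ln\ell)$. Since $E_k$ and $L(k)$ are at least $2\delta k$, only indices $k=O(\ell)$ contribute below. For these, Th.~\ref{th_eig} in Appendix~B gives $E_k=L(k)+O(\ln\ell)$. Thus
\[
 C(S,T)=\frac12\sum_k\big(\ell-L(k)\big)^++O(\ell\ln\ell)=\mathcal{C}+O(\ell\ln\ell),\qquad \mathcal{C}=\frac12\int_0^\ell\nu\dd L.
\]
Along the curve (\ref{nuL}) we have $R'=bM''$, so that (\ref{string}) yields
\[
 (M'R+M^3\tilde Z)'=M''(R+M)+M'R'=2M'R'.
\]
Therefore $\mathcal{C}=\frac18\tau^4(M'R+M^3\tilde Z)$, since both sides have the same derivative in $b$ and both equal $\delta\tau^4/8$ at $b=\delta$. Substituting $\tau^2=\ell/R(b)$ gives (\ref{closed}).
\end{proof}

\subsection{Discussion}
The main term $\mathcal{C}$ is homogeneous of degree two in $(\ell,\tau^2)$, and $\partial\mathcal{C}/\partial\ell=\nu/2$. Euler's identity then gives $\tau\,\partial\mathcal{C}/\partial\tau=\frac12\tau^4M^3\tilde Z$. Put $\epsilon=1-T/\Tc$. By (\ref{M_exp}), $M=\epsilon+O(\epsilon^2)$ and $M\tilde Z=1+O(\epsilon)$ as $\epsilon\downarrow0$. Integration yields
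\[
 \mathcal{C}=\frac{\ell^2}{8\delta}-\frac23\,n^2\epsilon^3\big(1+O(\epsilon)\big).
\]
So the transition at $\Tc$ is of third order. In terms of (\ref{def_s}) the cubic term is $|s|^3/12$ to leading order, which is the left tail of $-\ln\FTW$ \cite{TW}. The two theorems therefore fit together. They do not, however, give the asymptotic size of the loss in the intermediate range $1\ll-s\lesssim(n\ln n)^{1/3}$.

Finally, $0\le\ln(1+e^y)-y^+\le\min\{1,e^y\}$. Under the assumptions of (\ref{closed}), the product in the proof of Lem.~\ref{lem_det} thus shows that all points of the grand canonical MNS model lie in $I$ with probability
\[
 e^{-G(0)}=\exp\Big[2\,\mathcal{C}-\frac{\ell^2}{4\delta}+O(\ell\ln\ell)\Big].
\]
The corresponding rate for the GUE was computed in \cite{DM}.

\section*{Appendix}
\appendix

\section{Two Lemmas for Theorem~\ref{th_loss}}
Put $r_k=(k+\frac12-n)n^{-1/3}$, so that $E_k^0-\ell=\kappa r_k$, and let $\varepsilon_k=\int_{|t|>\tau}\psi_k^2\dd t$. Fix $c>0$ and apply (\ref{Mehler}) with $a=\frac c2n^{-1/3}$ in place of $\delta$. In all three cases $s=o(n^{2/3})$, whence $\tau^2\tanh a=2an+cs-c^3/12+o(1)$. We obtain
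\begin{equation}
 \sum_ke^{-cr_k}\varepsilon_k=\frac{2e^{2an}}{\sqrt{2\pi\sinh2a}}\int_\tau^\infty e^{-t^2\tanh a}\dd t
 =(1+o(1))\,\frac{e^{c^3/12-cs}}{\sqrt\pi\,c^{3/2}}. \label{leak}
\end{equation}

\begin{lemma}\label{lem_edge}
In cases (a) and (b), $\det(1-J\mathcal{K}_hJ)\to F_{\kappa_0}(s_0-h/\kappa_0)^2$ for every real $h$.
\end{lemma}
\begin{proof}[Proof:]
The operator $J\mathcal{K}_hJ$ is the direct sum of its even and odd parts. Each is unitarily equivalent to the operator on $L^2(\tau,\infty)$ with kernel $2\sum\psi_k(t)\psi_k(t')/(1+e^{\kappa r_k-h})$, summed over the $k$ of one parity.

Fix $0<c<\kappa_0$. For $k$ of that parity, $x>0$ and $r_k\le r<r_{k+2}$, put
\[
 W_n(x,r)=\frac{n^{1/12}}{2^{1/4}}\,e^{-cr_k/2}\,\psi_k\Big(\tau+\frac{x}{\sqrt2\,n^{1/6}}\Big),\qquad
 m_n(r)=\frac{e^{cr_k}}{1+e^{\kappa r_k-h}}.
\]
Set both to zero for the remaining $r$. After rescaling, the part in question is $W_nm_nW_n^*$.

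The Plancherel--Rotach formula \cite[Th.~8.22.9]{Szego} states that
\[
 2^{-1/4}k^{1/12}\,\psi_k\big(\sqrt{2k+1}+2^{-1/2}k^{-1/6}x\big)\to\Ai(x)
\]
locally uniformly as $k\to\infty$. Hence, for both parities, $W_n$ tends pointwise to $W(x,r)=e^{-cr/2}\Ai(x+s_0-r)$. The two squared $L^2$ norms of $W_n$ add up to (\ref{leak}). By the classical identity $\int_{\mathbb{R}}e^{cx}\Ai(x)^2\dd x=e^{c^3/12}/(2\sqrt{\pi c})$, this sum tends to $2\|W\|^2$. Pointwise convergence and convergence of norms imply $L^2$ convergence. So $W_n\to W$ in Hilbert--Schmidt norm, for both parities.

Once $\kappa\ge c$, we have $0\le m_n\le\max\{1,e^h\}$. Moreover, $m_n$ tends almost everywhere to $m(r)=e^{cr}/(1+e^{\kappa_0r-h})$. Therefore $W_nm_nW_n^*$ tends in trace norm to $WmW^*=\mathcal{A}_{\kappa_0,s_0-h/\kappa_0}$, and the determinants converge.
\end{proof}

\begin{lemma}\label{lem_classical}
In case (c), $D(\ell)\to8|s_0|^{7/2}/(105\pi)$.
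\end{lemma}
\begin{proof}[Proof:]
Here $\kappa s\to0$ and $\delta^3\tau^2\sim\kappa^3/4\to0$. Let $X=e^\ell A_\delta$ and $\Phi(x)=q(\ln x)$. For functions $f$ with $f(0)=0$, put $\mathcal{R}(f)=\tr\Pi f(X)-\tr f(\Pi X\Pi)$. Then
\[
 2D(\ell)=\tr J\Phi(X)+\mathcal{R}(\Phi).
\]

First, we show that $\mathcal{R}(\Phi)\to0$, adapting the convexity argument of Laptev and Safarov \cite{LS}. Jensen's inequality in an eigenbasis of $\Pi X\Pi$ gives $\mathcal{R}(f)\ge0$ for convex $f$. The function $\Phi$ is $C^1$, vanishes on $[0,1]$, and satisfies $|\Phi''|\le1$ on $(1,\infty)$. So $x^m/(m(m-1))\pm\Phi(x)$ is convex for every integer $m\ge2$, and
\[
 |\mathcal{R}(\Phi)|\le\frac{\mathcal{R}(x^m)}{m(m-1)}\le\frac1m\tr\big(\Pi XJX^{m-1}\big).
\]
For the second inequality, note that the kernel of $X$ is positive and that $\mathcal{R}(x^m)$ is an integral over closed paths of $m$ steps which start in $I$ and leave it. One of the first $m-1$ steps leads from $I$ to its complement.

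By symmetry, the last trace is $2e^{m\ell}\iint A_\delta(x,y)A_{(m-1)\delta}(x,y)\dd x\dd y$, taken over $x\in I$, $y>\tau$. Write $y-x=\sqrt\delta\,v$. The midpoint $(x+y)/2$ lies within $\sqrt\delta\,v/2$ of $\tau$, so its square is at least $\tau^2-\tau\sqrt\delta\,v$. By (\ref{Mehler}), the trace is at most
\[
 \frac{e^{-m\kappa s+m^3\delta^3\tau^2/3}}{2\pi\sqrt{m-1}}\int_0^\infty v\,e^{-v^2/4+m\delta^{3/2}\tau v}\dd v\ \longrightarrow\ \frac1{\pi\sqrt{m-1}}.
\]
Since $m$ is arbitrary, $\mathcal{R}(\Phi)\to0$.

Second, let $N(v)$ be the sum of the $\varepsilon_k$ with $E_k^0<\delta\tau^2+v$. Then
\[
 \tr J\Phi(X)=\int_{-\infty}^{\kappa|s|}\big(1-e^{v-\kappa|s|}\big)N(v)\dd v.
\]
By (\ref{leak}) with $c=1$, $N(v)=O(e^{v/\kappa})$, so the range $v<0$ contributes $O(\kappa)$. G\"otze and Tikhomirov \cite{GT} proved that the mean spectral distribution function of the $p\times p$ GUE is uniformly within $O(1/p)$ of the semicircle law. In our notation,
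\[
 \sum_{k<p}\varepsilon_k=\frac2\pi\int_\tau^\infty\sqrt{(2p-t^2)^+}\dd t+O(1)
\]
uniformly in $p$ and $\tau$. Changing $2p$ by at most $1$ changes the main term by at most $\frac12$. Hence, uniformly for $0\le v\le\kappa|s|$,
\[
 N(v)=(1+o(1))\,\frac{4}{3\pi}\Big(\frac v\kappa\Big)^{3/2}+O(1).
\]
The term $O(1)$ contributes $o(1)$, because $\kappa|s|\to0$. So $D(\ell)$ has the same limit as (\ref{caps}), which is asymptotic to $\frac{8}{105\pi}\kappa^2|s|^{7/2}$.
\end{proof}

\section{Eigenvalues of the Time-Limited Filter}
Write $z=x+iy$ and
\[
 Q(z)=y^2\coth\delta-x^2\tanh\delta,\qquad \Delta Q=\frac{4}{\sinh2\delta}.
\]
By (\ref{Mehler}), $A_\delta(z,\bar w)$ is a constant times $\exp[z\bar w/\sinh2\delta-\frac12(z^2+\bar w^2)\coth2\delta]$. Up to Gaussian factors, this is the reproducing kernel of Bargmann's space \cite{Bargmann}. So $\bP_\delta$ maps $L^2(\mathbb{R})$ unitarily onto the space of entire functions $g$ with
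\[
 \|g\|^2=\mathrm{const}\iint|g|^2e^{-Q}\dd x\dd y<\infty,
\]
and $|g|^2\le\mathrm{const}\cdot e^Q\|g\|^2$. The numbers $e^{-E_k}$ are the min-max values of $\int_I|g|^2\dd x/\|g\|^2$.

We estimate them by means of a comparison function. It solves the obstacle problem of a Hele-Shaw flow growing out of the slit $I$. The constancy of the function $H$ in the next proof is a form of the Polubarinova--Galin equation for such flows \cite{GV}.

\begin{lemma}\label{lem_u}
Let $b>\delta$ and $\tau>0$, and let $\nu,L$ be given by (\ref{nuL}). There are a bounded Jordan domain $\Omega\supset I$, a positive measure $\mu$ on $I$ of mass $\nu$, and a continuous subharmonic function $u$ on $\mathbb{C}$ such that
\begin{enumerate}
\item[(i)] $\Delta u=4\pi\mu+\Delta Q\cdot1_{\mathbb{C}\setminus\Omega}$,
\item[(ii)] $u\le Q+L$, with equality outside $\Omega$,
\item[(iii)] $u=0$ on $I$, and $u\ge0$ for $|x|\le\tau$.
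\end{enumerate}
Moreover, the relations (\ref{string}) hold.
\end{lemma}
\begin{proof}[Proof:]
In this proof $j$ runs through the odd positive integers. Put $\eta=\tau M(b)$ and
\[
 a_j=\frac{\eta Z_j}{2}=2\eta\sum_{m\ge1}\sinh(2m\delta)e^{-2mjb},\qquad d_j=2\eta\sum_{m\ge1}\cosh(2m\delta)e^{-2mjb}.
\]
Then $2\sum a_j=\tau$. Multiplying these series by $\cosh jb$ and $\sinh jb$ gives
\begin{equation}
\begin{aligned}
 a_j\cosh jb&=2\eta\cosh\delta\sum_{m\ \mathrm{odd}}\sinh(m\delta)e^{-mjb}=\coth\delta\,\big(d_j\sinh jb-\eta e^{-jb}\big),\\
 a_j\sinh jb&=2\eta\sinh\delta\sum_{m\ \mathrm{odd}}\cosh(m\delta)e^{-mjb}=\tanh\delta\,\big(d_j\cosh jb+\eta e^{-jb}\big).
\end{aligned}\label{coeff}
\end{equation}
On a neighborhood of the annulus $1\le|w|\le e^b$ define
\[
 z(w)=\sum_ja_j(w^j+w^{-j}),\qquad p(w)=\frac{2\eta w}{w^2-1}-\sum_jd_j(w^j-w^{-j}).
\]

\emph{The domain.} For $0<r<1$, summing the geometric series gives
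\[
 \sum_jr^je^{ij\varphi}=\frac{r(1-r^2)\cos\varphi+ir(1+r^2)\sin\varphi}{(1+r^2)^2-4r^2\cos^2\varphi}.
\]
On $0<\varphi<\pi$ the real part has negative derivative and the imaginary part is positive. The sequences $a_j$, $d_j$, $a_j\cosh jb$ and $a_j\sinh jb$ are positive combinations of sequences $r^j$. So $z(e^{i\varphi})$ decreases from $\tau$ to $-\tau$, and $p(e^{i\varphi})$ is purely imaginary with $\im p<0$. Likewise, $z(e^{b+i\varphi})=x+iy$, where
\[
 x=2\sum_ja_j\cosh jb\,\cos j\varphi,\qquad y=2\sum_ja_j\sinh jb\,\sin j\varphi,
\]
traces a graph in the upper half-plane. Together with its mirror image, it bounds a domain $\Omega\supset I$. On the two real segments of the annulus, $z$ is real and monotone. Hence the boundary of the upper half-annulus is mapped bijectively onto the boundary of the upper half of $\Omega$. By the argument principle and reflection, $z$ maps the open annulus conformally onto $\Omega\setminus I$. The only zeros of $z_w$ in the closed annulus are simple ones at $\pm1$.

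\emph{The function.} The form $p\dd z$ is holomorphic on the closed annulus and purely imaginary along $|w|=1$. So $u=2\re\int_1^wp\dd z$ is single-valued. As a function of $z$ it is continuous, harmonic in $\Omega\setminus I$ and zero on $I$, and $\partial u/\partial z=p$. On $|w|=e^b$, Eq.~(\ref{coeff}) says that
\begin{equation}
 p=-x\tanh\delta-iy\coth\delta=\partial Q/\partial z. \label{free}
\end{equation}
Thus $u-Q$ equals a constant $L_*$ on $\partial\Omega$, and the extension of $u$ by $Q+L_*$ is $C^1$ across $\partial\Omega$. This gives (i), where $\mu$ has the positive density $-\im p/\pi$, taken on the upper side of $I$.

Since $u-Q-L_*$ has compact support, $4\pi\mu(I)=\Delta Q\cdot|\Omega|$. The area is
\[
 |\Omega|=2\pi\sum_jja_j^2\sinh2jb=-\frac\pi2\,\eta^2Z'(b)\sinh2\delta,
\]
so $\mu(I)=\tau^2M'/2=\nu$. Equivalently, $\frac1{2\pi i}\oint p\dd z=\nu$, and the mean of $u$ over $|w|=e^b$ is $2\nu b$. Elimination of $d_j$ from (\ref{coeff}) gives $a_j(\coth\delta\sinh^2jb-\tanh\delta\cosh^2jb)=\eta$. So the mean of $Q$ over the same circle is $2\eta\sum a_j=\tau^2M$. Hence $L_*=2\nu b-\tau^2M=L$.

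\emph{The inequalities.} The function $u_y-Q_y=-2\im p-2y\coth\delta$ is harmonic in the upper half of $\Omega$. It is bounded below there, because the only unbounded term of $p$ has negative imaginary part. Its boundary values are positive on $(-\tau,\tau)$ and zero off $I$. So $u_y\ge Q_y\ge0$ throughout the upper half-plane. Integration along vertical lines, from $\partial\Omega$ and from $I$ respectively, gives (ii) and (iii).

\emph{The relations (\ref{string}).} Let a dot denote $\partial/\partial b$ at fixed $w$ and $\tau$, and put
\[
 H=w(z_w\dot p-p_w\dot z),\qquad V=\frac{\dot z}{wz_w}.
\]
Both are holomorphic on the closed annulus, since $\dot z$ vanishes to second order at $\pm1$. On $|w|=1$, $H$ is real and $V$ is imaginary. On the outer circle, regard $x$ and $y$ as functions of $(b,\varphi)$. Then (\ref{free}) gives
\[
 H=(\coth\delta-\tanh\delta)(x_by_\varphi-x_\varphi y_b)=(\coth\delta-\tanh\delta)\,|wz_w|^2\re(1+V).
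\]
So $H$ is real on both circles, and therefore constant. The mean of $\re V$ is the same on all circles, namely $0$; hence $H>0$. Integration by parts shows that the mean of $H$ is $\frac{\mathrm{d}}{\mathrm{d}b}\frac1{2\pi i}\oint p\dd z=\tau^2M''/2$. Thus $M''>0$.

Finally, at $w=e^\zeta$ we have $z=\tau+\frac12\eta\tilde Z\zeta^2+O(\zeta^4)$ and $p=\eta/\zeta+O(\zeta)$. This gives $H(1)=(\eta^3\tilde Z)'/(2\eta)$. Equating the two values of $H$ yields $(M^3\tilde Z)'=MM''$.
\end{proof}

\begin{theorem}\label{th_eig}
Let $L$ be the function (\ref{Legendre}). There is a constant $c$, depending only on $\delta$, such that for all $\tau\ge1$ and $k\ge0$,
\[
 |E_k-L(k)|\le c\ln(k+\tau+1).
\]
\end{theorem}
\begin{proof}[Proof:]
Put $B=k+\tau+1$. The letter $c$ denotes various constants depending only on $\delta$.

\emph{Preparation.} Let $\nu$ be an integer with $\tau^2/2<\nu\le k+3$. Choose $b$ by (\ref{nuL}) and take $u,\mu,\Omega$ from Lem.~\ref{lem_u}. Since $\tau^2M(b)\le2\nu b$ and $M$ grows like $e^{2b}$, we have $b\le c\ln B$. Hence $L(\nu)\le B^c$ and $L(\nu)\le L(k)+c\ln B$.

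By (ii), $u\le B^c$ on the ellipse with foci $\pm\tau$ and major semiaxis $5\tau/4$. Comparison with the Green function of $\mathbb{C}\setminus I$ gives
\begin{equation}
 u(z)\le B^c\operatorname{dist}(z,I)^{1/2}\quad\mbox{if }\operatorname{dist}(z,I)\le\tfrac14. \label{holder}
\end{equation}
Jensen's formula at points of $I$ then shows that every disk of radius $r$ has $\mu$-measure at most $B^c\sqrt r$. Define nodes $t_1<\ldots<t_\nu$ by $\mu([-\tau,t_j])=j-\frac12$. We can choose $r=B^{-c}$ so small that the following hold.
\begin{itemize}
\item The points $-\tau,t_1,\ldots,t_\nu,\tau$ are at least $4r$ apart.
\item $\int\ln^+(r/|z-t|)\dd\mu(t)\le1$ for all $z$.
\item Within distance $r$ of $I$ we have $u\le1$ and $u<Q+L(\nu)$, so this set lies in $\Omega$.
\end{itemize}
The last item follows from (\ref{holder}), because $Q+L(\nu)\ge\tau^2[\delta-(1+r)^2\tanh\delta]$ on that set.

Let $U(z)=\int\ln|z-t|\dd\mu(t)$. The distribution functions of $\mu$ and of the counting measure of the nodes differ by at most $\frac12$. The function $t\mapsto\ln\max\{r,|z-t|\}$ has total variation at most $2\ln(1+2\tau/r)$ on $I$. Consequently,
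\begin{equation}
 \Big|\sum_{j=1}^\nu\ln\max\{r,|z-t_j|\}-U(z)\Big|\le c\ln B\quad\mbox{for all }z\in\mathbb{C}. \label{discr}
\end{equation}

\emph{Lower bound on $E_k$.} If $k\le\tau^2/2$, then $E_k\ge E_k^0>L(k)$. Otherwise take $\nu=k$. Let $g$ vanish at the $k$ nodes, with $\|g\|=1$. By (i), the function
\[
 v=\ln|g|^2-2\sum_{j=1}^k\ln|z-t_j|+2U-u
\]
is subharmonic in $\Omega$. On $\partial\Omega$, (ii) and (\ref{discr}) give $v\le-L(k)+c\ln B$, so the same bound holds in $\Omega$. By (iii) and (\ref{discr}), $|g|^2\le B^ce^{-L(k)}$ on $I$. Only $k$ linear conditions were imposed on $g$, and the min-max principle yields $E_k\ge L(k)-c\ln B$.

\emph{Upper bound on $E_k$.} We may assume $\tau^2/2<k+3$. Otherwise, decrease $\tau$ to $\sqrt{2k+4}$; this does not decrease $E_k$ and leaves $L(k)=2\delta k$ unchanged. Take $\nu=k+3$. We interpolate at the first $k+1$ nodes by the standard $\bar\partial$-method with a singular weight. The function
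\[
 \Psi=u-2U+2\sum_{j=1}^{k+1}\ln|z-t_j|
\]
is subharmonic on $\mathbb{C}$. Two nodes have been left out, so (\ref{discr}) gives
\[
 \Psi+2\ln(1+|z|^2)\le u+c\ln B\quad\mbox{on }\mathbb{C}.
\]
By (iii) and (\ref{discr}), $\Psi\ge-c\ln B$ on the rings $r\le|z-t_j|\le2r$.

For $j\le k+1$ let $0\le\chi_j\le1$ be a smooth function that equals $1$ for $|z-t_j|\le r$, vanishes for $|z-t_j|\ge2r$, and has gradient $O(1/r)$. H\"ormander's theorem \cite[Th.~4.4.2]{Hor}, which holds for every subharmonic weight, provides a solution of $\bar\partial v_j=\bar\partial\chi_j$ with
\[
 \iint\frac{|v_j|^2e^{-\Psi}}{(1+|z|^2)^2}\dd x\dd y\le\iint|\bar\partial\chi_j|^2e^{-\Psi}\dd x\dd y\le B^c.
\]
Near each of $t_1,\ldots,t_{k+1}$, the function $v_j$ is holomorphic and $e^{-\Psi}$ is not integrable; so $v_j$ vanishes at these points. Thus $g_j=\chi_j-v_j$ is entire, equals $1$ at $t_j$, vanishes at the other $k$ of these points, and satisfies $\iint|g_j|^2e^{-u}\le B^c$.

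Let $g=\sum y_jg_j$ with $\sum|y_j|^2=1$. Then $\iint|g|^2e^{-u}\le B^c$, and (ii) gives $\|g\|^2\le B^ce^{L(\nu)}$. Since $u\le1$ within distance $r$ of $I$, Cauchy's estimate gives $|g'|\le B^c$ on $I$. At one of the nodes $|g|\ge(k+1)^{-1/2}$, and therefore $\int_I|g|^2\dd x\ge B^{-c}$. The $g_j$ span a space of dimension $k+1$. By the min-max principle,
\[
 E_k\le L(k+3)+c\ln B\le L(k)+c\ln B. \qedhere
\]
\end{proof}

\end{document}
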